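# Optimal Observation Windows for Deinterleaving Discrete Renewal Process Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pinsolle, Goudet, Enderli, Lamprier and Hao showed that a penalized entropy score recovers the emitters of a mixture of discrete Markov renewal chains when the observation window tends to infinity. We determine how long the window must be. With $k$ symbols, sojourn times at most $L$ and transition probabilities at least a fixed $\epsilon$, the shortest window that guarantees error probability $\delta$ has order $(L/\log L)^2\log(k/\delta)$. The lower bound holds for every method. It is attained by a polynomial-time scheme that is not given $L$ and needs no aperiodicity or mixing assumption. We also compute the best error exponent, with its exact constant as $L\to\infty$. Finally, we show that the penalized entropy score is not optimal: on two symbols, it can still fail on windows of order $L^3/\log^2L$.

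## 1 Introduction

A receiver listens to an unknown number of independent emitters during the time steps $1,\dots,T$. Each emitter is a Markov renewal chain with its own sub-alphabet, and the sub-alphabets form a partition $\Pi$ of a known alphabet $\mathcal A$. The receiver records the symbols and their arrival times, and must return $\Pi$. We ask how large $T$ has to be.

The question arises in radar electronic support, where a symbol is a frequency channel and a time step is one tick of the receiver's clock. The longest interval $L$ between two pulses of an emitter, counted in ticks, can be very large. The dependence of $T$ on $L$ therefore decides whether a consistency theorem is useful in practice.

Earlier theory covers two families of models. In the first, Markov sources are interleaved by a random switch [2]. Seroussi, Szpankowski and Weinberger [3] proved that penalized likelihood is consistent there, and showed that a memoryless source can be split without changing the law of the data. Bao et al. [4] gave an error lower bound for two interleaved binary hidden Markov sources. These models have no arrival times.

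The second family, mixtures of Markov renewal chains, includes arrival times. Pinsolle et al. [1] proved that the partition is identifiable when sojourn times are bounded and transitions are positive. Under an additional gcd condition, they proved that minimizing a penalized entropy score over all partitions is consistent. Their theorem concerns each fixed model and gives no rate. We know of no earlier bound, upper or lower, on the window needed in this model.

In this paper we prove matching bounds. The lower bound comes from an approximate form of the memoryless ambiguity of [3]. Two nearly memoryless streams of rate $\lambda$ may come from one emitter or from two. A simultaneous emission proves that there are two, and occurs at rate $\lambda^2$. A silence of $L$ steps in one stream proves that there is one, and occurs at rate about $\lambda e^{-\lambda L}$. For $\lambda=(\log L)/L$, neither is likely to be seen before time $L^2/\log^2L$.

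The main work is to show that no other sojourn laws are harder, including irregular and almost periodic ones. For this we prove a quantitative relative of classical characterizations of the exponential law and the Poisson process [5, 6, 7]. Our tests borrow the exchange of coordinates between consecutive observations from sequential independence testing [8], and coincidence counting from spike train analysis [9].

Section 2 defines the model and states the lower bound. Section 3 gives the matching scheme and the error exponent. Section 4 examines the score and one modeling assumption of [1]. Section 5 discusses what remains open. The proofs are in the appendices.

## 2 Renewal mixtures and the minimax window

### 2.1 The model

Let $k=|\mathcal A|\ge2$. Each block $A\in\Pi$ has an emitter, which produces pulses $(z_l,t_l)_{l\ge0}$ with $z_l\in A$. Different emitters are independent. As in [1],
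$$P(z_{l+1}=j,\ t_{l+1}-t_l=x\mid\text{past},\ z_l=i)=p_{ij}\,q_i(x).\tag{1}$$
We write $S_i$ for a sojourn time with law $q_i$.

**Assumption $(\mathcal P_\epsilon)$.** We have $p_{ij}\ge\epsilon$ whenever $i,j$ lie in the same block. Here $0<\epsilon\le1/2$.

**Assumption $(\mathcal Q_L)$.** Each $q_i$ is supported in $\{1,\dots,L\}$. The first pulse of each emitter has an arbitrary law on $A\times\{1,\dots,L\}$.

These are quantitative forms of assumptions $(\mathcal P)$ and $(\mathcal Q)$ of [1]. The consistency theorem of [1] also uses assumption $(\mathcal K)$, that the possible sojourn times of each emitter have gcd 1. Our upper bounds do not use $(\mathcal K)$, and all the models in our lower bounds satisfy it.

The *record* is $w=(w_1,\dots,w_T)$, where $w_t$ is the set of symbols emitted at time $t$. Two symbols *collide* if they lie in the same $w_t$. A set of symbols is *silent* on an interval if none of them is emitted there. A block of $\Pi$ has no internal collision and is never silent for $L$ consecutive steps.

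Logarithms are natural. Throughout,
$$\lambda=\frac{\log L}{L},\qquad r=\lfloor1/\epsilon\rfloor .$$
Every block has at most $r$ symbols. The constants $c_1,c_2,c_3$ are positive and depend only on $\epsilon$.

### 2.2 A lower bound for every scheme

Define
$$\mathrm{err}(T)=\inf_{\hat\Pi}\ \sup_P\ P(\hat\Pi\ne\Pi),\qquad T^*(\delta)=\min\{T:\mathrm{err}(T)\le\delta\}.$$
The supremum is over models satisfying $(\mathcal P_\epsilon)$ and $(\mathcal Q_L)$. The infimum is over all schemes, which may be randomized and may know $L$ and $\epsilon$.

**Theorem 1.** *If $L$ exceeds an absolute constant, then for all $k\ge2$, $\epsilon\le1/2$ and $\delta\le1/4$,*
$$T^*(\delta)\ge\frac1{20}\,\frac{L^2}{\log^2L}\,\log\frac k\delta .$$
*The bound already holds for stationary emitters satisfying $(\mathcal K)$.*

## 3 An optimal deinterleaving scheme

### 3.1 Testing two groups of symbols

The absence of collisions does not by itself justify merging two symbols, since almost periodic emitters can avoid each other for arbitrarily long. We therefore compare each observed delay with an independent copy taken from the same record.

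A *probe* is a triple $(b,B,C)$, where $B,C\subset\mathcal A$ are disjoint and nonempty, $b\in B$, and $|B|+|C|\le r$. There are at most $(2k)^r$ probes.

Let $\tau_1$ be the time of the first pulse of $b$. Let $U_l$ and $V_l$ be the delays from $\tau_l$ to the first strictly later pulses in $B$ and in $C$. Let $\tau_{l+1}$ be the time of the first pulse of $b$ at or after $\tau_l+\max(U_l,V_l)$. For $\Gamma\subseteq\mathbb N^2$, the outcome of *round* $n$ is
$$\xi_n(\Gamma)=\mathbf 1\{(U_{2n},V_{2n-1})\in\Gamma\}-\mathbf 1\{(U_{2n-1},V_{2n-1})\in\Gamma\}.$$
The round is *complete* if $\tau_{2n+1}\le T$.

Put $\Gamma_{x,y}=\{(u,v):u>x,\ v>y\}$, and let $\Delta$ be the diagonal. The probe *fires* at level $s\ge1$ if, for some complete round $n$,
$$\max_{0\le x,y<T}\Big|\sum_{i\le n}\xi_i(\Gamma_{x,y})\Big|\ge\sqrt{2n(s+3\log T)}
\quad\text{or}\quad
\prod_{i\le n}\big(1+\xi_i(\Delta)\big)\ge e^s.\tag{2}$$

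**Proposition 1.** *If $B$ lies in a block that $C$ does not meet, the probe fires with probability at most $3e^{-s}$.*

Now suppose that $B\cup C$ lies in one block $A$. By the strong Markov property, the pairs $(U_l,V_l)$ are independent copies of a pair $(U,V)$. Set
$$\eta=\sup_{x,y\ge0}\big|P(U>x,V>y)-P(U>x)P(V>y)\big|,$$
$$\mu=\max_{a\in A}\mathbb E S_a,\qquad\sigma=\sum_xq_b(x)^2 .$$

**Proposition 2.** *If $B\cup C\subseteq A$, the probe fires with probability at least $1-3e^{-s}$ under either of the conditions*
$$\text{(i)}\ \ \eta^2T\ge c_2L(s+\log T),\qquad\qquad\text{(ii)}\ \ T\ge c_2\,s\,(L+\mu/\sigma).$$

The next statement explains the factor $\log^2L$. An emitter can imitate two independent ones only if all its mean sojourn times are $O(L/\log L)$.

**Proposition 3.** *Let $L$ be large enough in terms of $\epsilon$. If $B\cup C=A$ and $\eta\le L^{-1/3}$, then*
$$P(S_a\ge x)\le\epsilon^{-1}e^{-c_3\lambda x}\qquad\text{for all }a\in A,\ x\ge1 .$$

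### 3.2 Recovering the partition

> **Algorithm 1**
>
> **Input:** the record, $\epsilon$ and $\delta$.
>
> 1. Run every probe at level $s=\log(3(2k)^r/\delta)$.
> 2. Call a nonempty set $D$ of at most $r$ symbols *closed* if no firing probe has $B\subseteq D$ and $C\cap D=\emptyset$.
> 3. Return the inclusion-minimal closed sets, or an arbitrary partition if they do not form one.

**Theorem 2.** *Let $L$ be large enough in terms of $\epsilon$, and let $\delta\le1/4$. Under $(\mathcal P_\epsilon)$ and $(\mathcal Q_L)$, Algorithm 1 returns $\Pi$ with probability at least $1-\delta$ whenever*
$$T\ge c_1\frac{L^2}{\log^2L}\,\log\frac k\delta .$$
*Its running time is $k^{O(1/\epsilon)}T^{O(1)}$.*

For fixed $\epsilon$, Theorems 1 and 2 determine $T^*(\delta)$ up to a constant factor, simultaneously in $L$, $k$ and $\delta$.

### 3.3 The exact error exponent

For long windows, the leading constant can also be found. Define
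$$\kappa=\begin{cases}1&\text{if }k=2,\\ \epsilon/(1-\epsilon)&\text{if }k=3,\\ \min\{\epsilon/(1-\epsilon),\ 2\epsilon(1-\epsilon)\}&\text{if }k\ge4.\end{cases}$$

**Theorem 3.** *Fix $k$ and $\epsilon$. The upper and lower limits of $-T^{-1}\log\mathrm{err}(T)$ as $T\to\infty$ are both*
$$(\kappa+o(1))\,\frac{\log^2L}{L^2}\qquad(L\to\infty).$$

The values $1$, $\epsilon/(1-\epsilon)$ and $2\epsilon(1-\epsilon)$ correspond to three mistakes: splitting an emitter, giving a rare symbol to the wrong emitter, and exchanging two rare symbols. For $k\ge4$, the hardest mistake to avoid changes from the second to the third at $\epsilon=1-1/\sqrt2$.

## 4 Comparison with the penalized entropy approach

### 4.1 The score loses a factor $L$

Given a candidate partition $\Pi'$, extract the pulses of each of its blocks. Let $N_i$ count the pulses of $i$, $N_{ij}$ the transitions from $i$ to $j$, and $N_i(x)$ the sojourns of length $x$ after $i$. With $n$ the total number of pulses, the score of [1] is
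$$\mathcal C_{\Pi'}=-\sum_{i,j}N_{ij}\log\frac{N_{ij}}{N_i}-\sum_{i,x}N_i(x)\log\frac{N_i(x)}{N_i}+\gamma|\Pi'|\log n .$$
It is set to $+\infty$ if a block has an internal collision.

**Theorem 4.** *Let $k=2$ and $\epsilon=1/2$.*

*(a) For each large $L$ there is a single stationary emitter, satisfying $(\mathcal P_\epsilon)$, $(\mathcal Q_L)$ and $(\mathcal K)$, with the following property. Fix $\gamma\ge0$, and let $L\to\infty$ with*
$$\frac{T\log^2L}{L^2}\to\infty,\qquad T\le\frac{L^3}{200\log^2L}.$$
*Then the wrong partition has the smaller score with probability tending to 1.*

*(b) For all $L\ge2$, $T\ge2L$ and $\gamma>0$, the error probability of the score has supremum 1 over models satisfying these three assumptions.*

Thus no choice of $\gamma$ as a function of $L$ and $T$ makes the score reliable on the windows in (a). On the same windows, Algorithm 1 achieves a worst-case error tending to 0. The example in (a) is almost memoryless, so the failure is not caused by slow mixing. Splitting the emitter spreads the sojourn times over more values, and the score rewards the extra overfitting.

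### 4.2 The role of the factorization

In [1], the product form (1) is adopted to reduce the number of parameters. It is also what makes a polynomial window possible.

**Proposition 4.** *Let $k=2$ and fix $\epsilon\le1/3$. If $q_i(x)$ in (1) is replaced by a law $q_{ij}(x)$ on $\{1,\dots,L\}$ that may depend on the next symbol, then $T^*(1/4)=e^{\Theta(L)}$.*

## 5 Discussion and Perspectives

Consistency for discrete renewal mixtures can be strengthened to a uniform guarantee on windows of order $(L/\log L)^2\log(k/\delta)$, without the gcd condition or an exhaustive search over partitions. No method can shorten this window by more than a constant factor.

Several questions remain. We have not optimized the dependence of $c_1$ on $\epsilon$, and the running time is polynomial only for fixed $\epsilon$. The exponent of Theorem 3 is attained by a maximum likelihood scheme that knows $L$, and we do not claim that Algorithm 1 attains it. Finally, the emitters in Theorem 1 sometimes have very short sojourns. A known minimum interval between pulses would exclude them, and it would be useful to know the optimal window under that constraint.

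## Appendix A. Proof of Theorem 1

The *overlap* of two models is $\omega(P,Q)=\sum_w\min(P(w),Q(w))$. If their partitions differ, then $\mathrm{err}(T)\ge\omega(P,Q)/2$.

A *Bernoulli emitter* of rate $\beta$ emits independently at each step with probability $\beta$, and its symbols are i.i.d. Its *truncation* has the same symbol law, sojourn time $S=\min(\mathrm{Geo}(\beta),L)$, and the stationary first arrival law $P(t_0=x)=P(S\ge x)/\mathbb ES$. The truncation satisfies $(\mathcal Q_L)$ and $(\mathcal K)$. We use the following comparison.

$(*)$ *Let $T\ge L$. A record in which the emitter is never silent for $L$ consecutive steps is at least as likely under the truncation as under the Bernoulli emitter.*

Indeed, for $x\le L$ both $P(t_0=x)$ and $P(S=x)$ are at least $\beta(1-\beta)^{x-1}$. For $x<L$ we have $P(S>x)=(1-\beta)^x$.

**Lemma 1.** *Fix partitions $\Pi,\Pi'$ of a finite set and weights $v_a>0$. Suppose that every block $A$ of either partition satisfies $v_A:=\sum_{a\in A}v_a\ge1$, and $v_a\ge\epsilon v_A$ for all $a\in A$. Let $W(\Pi,\Pi')$ be the sum of $v_av_b$ over unordered pairs that are together in $\Pi$ and apart in $\Pi'$. Put $W=\max\{W(\Pi,\Pi'),W(\Pi',\Pi)\}$. Then there are stationary models $P,Q$ with these partitions, satisfying $(\mathcal P_\epsilon)$, $(\mathcal Q_L)$ and $(\mathcal K)$, such that*
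$$\omega(P,Q)\ge(1-o(1))\exp\big(-(W+o(1))\lambda^2T\big)$$
*as $L\to\infty$, uniformly in $T\ge L$.*

*Proof.* For a block $A$, take the truncation of the Bernoulli emitter that emits $a$ with probability $\lambda v_a/(1+\lambda v_A)$ at each step. This defines $P$ and $Q$.

Give a set $u$ of symbols the weight $\mathrm{wt}(u)=\prod_{a\in u}\lambda v_a$. The sets that meet each block of $\Pi$ at most once have total weight $Z_\Pi=\prod_{A\in\Pi}(1+\lambda v_A)$. Let $Z$ be the total weight of the sets that have this property for both partitions. Then
$$Z=1+O(\lambda),\qquad Z_\Pi-Z=\lambda^2W(\Pi',\Pi)+O(\lambda^3),$$
and similarly for $Z_{\Pi'}$.

Under a measure $M$, let the $w_t$ be i.i.d. with law $\mathrm{wt}(u)/Z$ on the latter sets. Let $E$ be the event that no block of either partition is silent for $L$ consecutive steps. By $(*)$,
$$\omega(P,Q)\ge M(E)\Big(\frac Z{\max(Z_\Pi,Z_{\Pi'})}\Big)^T=M(E)\,e^{-(W+o(1))\lambda^2T}.$$

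It remains to bound $M(E)$. For a block $A$ and $0\le t\le T-L$, consider the bad event that $A$ is silent on $\{t+1,\dots,t+L\}$ and, if $t\ge1$, emits at time $t$. If no bad event occurs, then $E$ holds.

Under $M$, the block emits at each step with probability $\lambda v_A+O(\lambda^2)$. Since $v_A\ge1$ and $L\lambda^2\to0$, a bad event has probability $O(1/L)$ for $t=0$ and $O(\lambda/L)$ otherwise. Call two bad events neighbors if they involve a common time step. The probabilities of the neighbors of any one event sum to $O(\lambda)$.

The Lovász local lemma [10] states that if $M(E_i)\le x_i\prod_{j\sim i}(1-x_j)$ for all $i$, where $\sim$ is a dependency graph and $0\le x_i<1$, then no $E_i$ occurs with probability at least $\prod_i(1-x_i)$. For large $L$ it applies with $x_i=2M(E_i)$, and gives
$$M(E)\ge(1-O(1/L))\,e^{-O(\lambda T/L)}.$$
As $\lambda/L=o(\lambda^2)$, the lemma follows. ∎

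*Proof of Theorem 1.* Apply Lemma 1 to $\{\{a,b\}\}$ and $\{\{a\},\{b\}\}$ with $v_a=v_b=1$, so that $W=1$. Let $\omega$ be the resulting overlap.

Divide $\mathcal A$ into $h=\lfloor k/2\rfloor\ge k/3$ pairs, and give any remaining symbol a fixed emitter of its own. For each pair independently, choose one of the two models with equal probability. Under this prior, the best probability of identifying all the choices is $(1-\omega/2)^h$.

Let $T\ge L$ satisfy $\mathrm{err}(T)\le\delta\le1/4$. Then $h\omega/2\le-\log(1-\delta)\le7\delta/6$, so $\omega\le7\delta/k$. By Lemma 1 and $k/\delta\ge8$,
$$(1+o(1))\lambda^2T+o(1)\ge\log\frac k{7\delta}\ge\frac1{16}\log\frac k\delta .$$
This gives the stated bound for $\max(T^*(\delta),L)$. The bound exceeds $L$ for large $L$, so it holds for $T^*(\delta)$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Proof of Proposition 1

Condition on the entire trajectories of all emitters except that of $b$. Each $\tau_l$ is then a stopping time of the remaining emitter. Let $\mathcal F_l$ be its history up to $\tau_l$.

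The variable $V_l$ is $\mathcal F_l$-measurable. The variable $U_l$ is $\mathcal F_{l+1}$-measurable, is independent of $\mathcal F_l$, and has a law that does not depend on $l$. Thus $U_{2n-1}$ and $U_{2n}$ have the same conditional law given $\mathcal F_{2n-1}$. It follows that the $\xi_n(\Gamma)$ are martingale differences with values in $[-1,1]$.

By Azuma's inequality, each triple $(n,x,y)$ triggers the first test in (2) with probability at most $2e^{-s}T^{-3}$. There are at most $T^3$ triples. The product in the second test is a nonnegative martingale of mean 1, so it ever reaches $e^s$ with probability at most $e^{-s}$. ∎

### B.2 Proof of Proposition 2

We first show that, for an integer $n\ge s$, round $n$ is complete with probability at least $1-2e^{-s}$ if
$$T\ge36n\mu/\epsilon^2+2Ls.\tag{3}$$

Fix $c\in C$ and group the emitter's symbols as $z_1z_2,\ z_3z_4,\dots$. Each pair equals $cb$ with conditional probability at least $\epsilon^2$. By induction, $\tau_l$ is no later than the end of the $l$-th such pair. By Chernoff's bound, the first $N=\lceil8n/\epsilon^2\rceil$ pairs contain at least $4n\ge2n+1$ such pairs, except with probability $e^{-n}$.

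Each sojourn $S$ satisfies $\mathbb E[e^{S/L}\mid\text{past}]\le1+2\mu/L$. Hence $t_{2N}\le L+4N\mu+Ls$, except with probability $e^{-s}$. This proves the claim.

*Under (i).* The supremum defining $\eta$ is attained at some $(x,y)$. Since $\mathbb EU,\mathbb EV\le L/\epsilon$, Markov's inequality gives $x,y\le L/(\epsilon\eta)<T$. The $\xi_i(\Gamma_{x,y})$ are i.i.d. with mean $\pm\eta$. Take $n=\lceil8\eta^{-2}(s+3\log T)\rceil$. By Hoeffding's inequality, except with probability $e^{-s}$, the sum of the first $n$ has absolute value at least $n\eta/2\ge\sqrt{2n(s+3\log T)}$.

*Under (ii).* We always have $U_l\ne V_l$. Thus the $\xi_i(\Delta)$ are i.i.d. Bernoulli variables with mean
$$\sum_xP(U=x)P(V=x)\ge\epsilon^2\sigma,$$
where the inequality follows from (1). Take $n=\lceil8s/(\epsilon^2\sigma)\rceil$. Except with probability $e^{-s}$, at least $4s$ of the first $n$ equal 1, and the product in (2) exceeds $e^s$.

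In both cases (3) holds if $c_2$ is large enough. ∎

### B.3 Proof of Proposition 3

Write $\bar U(x)=P(U>x)$, $\bar V(x)=P(V>x)$ and $\bar S(x)=P(S_b>x)$. Since $B\cup C=A$, the variable $\min(U,V)$ is the first sojourn after $b$. By (1), each of the events $U<V$ and $V<U$ is independent of this sojourn and has probability at least $\epsilon$. For exactly independent $U$ and $V$, this is the classical situation of proportional hazards [11]. We use an approximate version.

First, $P(U=V=x)=0$ gives
$$\epsilon^2q_b(x)^2\le P(U=x)P(V=x)\le4\eta .$$
Thus every atom of $q_b$ is $O(L^{-1/6})$.

Let $J=\lfloor\frac1{12}\log_4L\rfloor$. For $0\le j\le J$, let $x_j\le L$ be the least nonnegative integer with $\bar S(x_j)\le4^{-j}$. Since $4^{-j}\ge L^{-1/12}$, the bound on atoms gives $\bar S(x_j)=(1-o(1))4^{-j}$, uniformly in $j$. For $j<J$ we have
$$\big(\bar U(x_j)-\bar U(x_{j+1})\big)\bar V(x_j)\ge P(x_j<U\le x_{j+1},\,V>x_j)-2\eta\ge\epsilon\big(\bar S(x_j)-\bar S(x_{j+1})\big)-2\eta .$$
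Also $\bar U(x_j)\bar V(x_j)\le\bar S(x_j)+\eta$. Dividing gives
$$1-\bar U(x_{j+1})/\bar U(x_j)\ge3\epsilon/4-o(1)\ge\epsilon/2 .$$
Hence $\bar U(L)\le(1-\epsilon/2)^J\le L^{-2c_3}$ for a suitable $c_3$. By symmetry, $\bar V(L)\le L^{-2c_3}$.

Let $a\in C$ and $1\le x\le L$. Suppose that the $\lceil L/x\rceil\le2L/x$ symbols after $b$ are all $a$, each followed by a sojourn of at least $x$. Then $U>L$. Therefore
$$\big(\epsilon P(S_a\ge x)\big)^{2L/x}\le L^{-2c_3},$$
which is the assertion. For $a\in B$, use $V$ in place of $U$. For $x>L$ there is nothing to prove. ∎

### B.4 Conclusion

We have $s=O_\epsilon(\log(k/\delta))$. By choosing $c_1$, we can therefore make $\lambda^2T/s$ exceed any constant depending on $\epsilon$.

Consider a probe for which $B\cup C$ is a block. If $\eta>L^{-1/3}$, condition (i) holds for large $L$, because $L^{5/3}(s+\log T)=o(T)$.

Otherwise Proposition 3 gives $\mu\le1/(\epsilon c_3\lambda)$. At least half the mass of $q_b$ lies in $[1,2\mu]$, so $\sigma\ge1/(8\mu)$ by Cauchy–Schwarz. Thus $\mu/\sigma=O_\epsilon(\lambda^{-2})$, and condition (ii) holds.

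By a union bound, with probability at least $1-\delta$, all these probes fire and none of the probes in Proposition 1 does. Every block is then closed. A closed set $D$ that meets a block $A$ must contain it, since otherwise a probe $(b,D\cap A,A\setminus D)$ fires. So the minimal closed sets are the blocks. The running time follows by enumerating the probes and the sets $D$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Three hard pairs

Apply Lemma 1 to each of the following pairs that fits in the alphabet. Give the unused symbols the same emitters in both models.

| $\Pi$ | $\Pi'$ | weights $v_a,v_b,\dots$ | $W$ |
|---|---|---|---|
| $\{a,b\}$ | $\{a\},\{b\}$ | $1,\ 1$ | $1$ |
| $\{a,c\},\{b\}$ | $\{a\},\{b,c\}$ | $1,\ 1,\ \epsilon/(1-\epsilon)$ | $\epsilon/(1-\epsilon)$ |
| $\{a,c\},\{b,d\}$ | $\{a,d\},\{b,c\}$ | $1-\epsilon,\ 1-\epsilon,\ \epsilon,\ \epsilon$ | $2\epsilon(1-\epsilon)$ |

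This shows that the exponent is at most $(\kappa+o(1))\lambda^2$.

### C.2 Reduction to two models

Let $\Omega(T)$ be the supremum of $\omega(P,Q)$ over models with different partitions. The method of types gives
$$\mathrm{err}(T)\le(T+1)^d\,\Omega(T)\qquad(T\ge L),\tag{4}$$
with $d$ depending only on $k$ and $L$.

To see this, define the type of a record as follows. For each nonempty set of symbols, note whether it has an internal collision or a silence of $L$ steps. If it has neither, note its first and last pulses and the number of its transitions of each kind $(i,j,x)$. There are at most $(T+1)^d$ types, and every model has constant likelihood on each type.

For each type and partition, choose a model that maximizes this likelihood, which is possible by compactness. Return the partition with the largest maximum. If the answer on some type is wrong, the true probability of that type is at most its probability under the maximizer for the true partition, and also under the maximizer for the returned partition. It is therefore at most $\Omega(T)$, which proves (4).

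Fix $\kappa'<\kappa$. By (4), it suffices to prove that $\Omega(T)\le e^{-\kappa'\lambda^2T}$ for all large $L$ and all $T\ge e^L$. Suppose instead that, along a sequence with $L\to\infty$ and $T\ge e^L$, there are models $P,Q$ with partitions $\Pi\ne\Pi'$ and
$$\omega(P,Q)>e^{-\kappa'\lambda^2T}.\tag{5}$$
By passing to a subsequence and using symmetry, we may assume that $\Pi$ and $\Pi'$ are fixed, that $|\Pi'|\ge|\Pi|$, and that the transition probabilities of $P$ converge.

Let $\nu$ be the measure $\min(P,Q)$. Call an event *negligible* if its $\nu$-measure is $O(e^{-\lambda^2T})$. Such a bound under either $P$ or $Q$ suffices. Since $\kappa'<1$, (5) implies that an event and its complement cannot both be negligible.

Call a block $A\in\Pi$ *cut* if it lies in no block of $\Pi'$. Its *pieces* are its nonempty intersections with the blocks of $\Pi'$.

### C.3 Cut emitters have a memoryless limit

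**Lemma 2.** *Along a subsequence, there are numbers $v_B>0$ for the pieces $B$ of each cut block $A$, with the following property. Put $v_A=\sum_Bv_B$. Under $P$, for every $i\in A$, the variable $\lambda S_i$ converges in law to $\mathrm{Exp}(v_A)$, its mean converges to $1/v_A$, and $\sum_{j\in B}p_{ij}\to v_B/v_A$.*

*Proof.* **Existence of a limit.** Let $B$ be a piece of $A$. Consider a probe $(b,B',C)$ with $B'\subseteq B$ and $C\subseteq A\setminus B$, at level $s=\lambda^2T$. Its firing is negligible, by Proposition 1 applied to $Q$. Hence, for large $L$, neither condition of Proposition 2 holds under $P$.

The failure of (i) gives $\eta^2=O(L\lambda^2)$, so $\eta\le L^{-1/3}$. By Proposition 3, applied to $(b,B,A\setminus B)$, the variables $\lambda S_i$ have uniformly exponential tails. Along a subsequence they converge in law, and their means converge to the means of the limits.

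The failure of (ii) gives $\sigma=O(\lambda^2\mu)=O(\lambda)$. By Cauchy–Schwarz, the limit law of $\lambda S_b$ then gives mass $O(\sqrt{|I|})$ to every finite union $I$ of open intervals. It therefore has a density. This applies to every $b\in A$.

We obtain a limiting emitter in continuous time, still of the form (1). Conditioning on the symbols up to the first visits to $B'$ and $C$ shows that $(\lambda U,\lambda V)$ converges to the corresponding pair for this emitter. Since $\eta\to0$, the two limiting delays are independent, for each of the probes above. For the rest of the proof we work with the limiting emitter.

**Delays between pieces are exponential.** Take $B'=\{b\}$, so that $U$ is the return time to $b$. On the event $V>U$, the emitter starts afresh at time $U$. Combined with independence, this gives
$$\bar V(x+y)=\bar V(x)\bar V(y)\qquad\text{for all }y\ge0,$$
for almost every $x$ under the law of $U$. The function $\bar V$ is continuous, and it is positive because $b$ may repeat.

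Since $U$ has a density, the identity holds for two incommensurable values $x_1,x_2>0$. We conclude as in [12]. Monotonicity shows that $-y^{-1}\log\bar V(y)$ tends to $-x_i^{-1}\log\bar V(x_i)$ for both $i$. Call this common value $v$. Then $e^{vy}\bar V(y)$ is continuous with periods $x_1$ and $x_2$, so it is constant. Thus the delay from $b\in B$ to any nonempty subset of $A\setminus B$ is exponential.

**Sojourns are exponential.** Now take the probe $(b,B,A\setminus B)$. Let $v$ be the rate of $V$, and let $p=P(V<U)$. By (1) and independence,
$$p\,P(S_b\in dx)=P(V\in dx,\ U>x)=v\,\bar V(x)\bar U(x)\,dx=v\,P(S_b>x)\,dx .$$
So $S_b$ is exponential. The emitter is therefore a continuous-time Markov chain with rates $\rho_{ij}=p_{ij}/\mathbb ES_i$, where self-transitions are counted. Write $\rho_{iB}=\sum_{j\in B}\rho_{ij}$. Since $\bar U(x)\bar V(x)=P(S_b>x)$, we have $U\sim\mathrm{Exp}(\rho_{bB})$.

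**The rates do not depend on the current symbol.** For $c\in A\setminus B$, the delay from $c$ to $B$ is exponential. Its density at 0 shows that its rate is $\rho_{cB}$. Its survival function is at least $\epsilon$ times that from any other $c'\in A\setminus B$. So these rates have a common value $v_B$.

Return to the probe $(b,B,A\setminus B)$, and condition on $U>V$. The variable $U-V$ is $\mathrm{Exp}(\rho_{bB})$ by independence, and is $\mathrm{Exp}(v_B)$ by the Markov property. Hence $\rho_{iB}=v_B$ for every $i\in A$. Summing over the pieces gives $1/\mathbb ES_i=v_A$. ∎

### C.4 The constraint from silences

A block $D\in\Pi'$ that contains no block of $\Pi$ is a union of pieces of distinct cut blocks. Let $v_D$ be the sum of their rates.

**Lemma 3.** *Every such block satisfies $v_D\ge1$.*

*Proof.* Work under $P$. Fix $K>0$ and put $x=\lceil K/\lambda\rceil$. Let $B=D\cap A$ be one of the pieces.

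Given the record up to any time $t\ge L$, the next symbol of $A$ lies outside $B$ with probability at least $\epsilon$. By Lemma 2, $B$ is therefore silent for the next $x$ steps with probability at least $\epsilon e^{-Kv_B}-o(1)$, uniformly in the past.

Iterate this $\lceil L/x\rceil\le1+(\log L)/K$ times, multiply over the independent emitters, and let $K$ grow slowly. We find that $D$ is silent for the next $L$ steps with conditional probability at least $L^{-v_D-o(1)}$. The $P$-probability that the record has no such silence is thus at most
$$\exp\big(-(T/L-2)\,L^{-v_D-o(1)}\big).$$
If $v_D<1$, this event is negligible. Its complement has $Q$-probability zero, a contradiction. ∎

### C.5 The constraint from collisions

**Lemma 4.** *For any choice of one piece $B_A$ in each cut block $A$,*
$$\sum_Av_{B_A}(v_A-v_{B_A})\le\kappa'.$$

*Proof.* Let $P_t$ and $Q_t$ be the conditional laws of $w_t$ given the earlier record. Write $P_t[B]$ and $Q_t[B]$ for the conditional probabilities of a pulse in $B$. Put
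$$d_t=\sum_u\big(\sqrt{P_t(u)}-\sqrt{Q_t(u)}\big)^2 .$$
Since $\sum_u\sqrt{P_t(u)Q_t(u)}\le e^{-d_t/2}$, summing successively over $w_T,\dots,w_1$ gives
$$\sum_w\sqrt{P(w)Q(w)}\ e^{\sum_td_t/2}\le1 .$$
As $\nu\le\sqrt{PQ}$, outside a negligible event we have
$$\sum_td_t\le2\lambda^2T.\tag{6}$$

Fix a cut block $A$. Put $B=B_A$, $C=A\setminus B$ and $v_C=v_A-v_B$. Under $P$, the sojourns of $A$ are at most $L$ and have conditional means $(1+o(1))/(v_A\lambda)$. By Azuma's inequality, a sum of $O(\lambda T)$ of them deviates from the sum of the conditional means by $TL^{-1/4}$ with probability at most $2\exp(-TL^{-3/2-o(1)})$. So, outside a negligible event, the number of pulses of $A$ is $N_A=(v_A+o(1))\lambda T$.

For real $\theta$, the variable $\exp(\theta N_A-(e^\theta-1)\sum_tP_t[A])$ has $P$-expectation at most 1. Taking $\theta=\pm L^{-1/4}$ shows that $\sum_tP_t[A]=(v_A+o(1))\lambda T$ outside a negligible event.

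For $t>L$, equation (1) and Lemma 2 give $P_t[B]=(v_B/v_A+o(1))P_t[A]$, and likewise for $C$. Hence
$$\sum_t\sqrt{P_t[B]P_t[C]}=(\sqrt{v_Bv_C}+o(1))\,\lambda T.\tag{7}$$
The vector $(\sqrt{P_t[B]})_t$ has Euclidean norm $O(\sqrt{\lambda T})$. By (6) and the inequality $(\sqrt{P_t[B]}-\sqrt{Q_t[B]})^2\le d_t$, it lies within $\lambda\sqrt{2T}$ of its analogue for $Q$. The same holds for $C$. Thus (7) remains true with $Q_t$ in place of $P_t$, and Cauchy–Schwarz gives
$$\sum_tQ_t[B]Q_t[C]\ge(v_Bv_C-o(1))\,\lambda^2T\tag{8}$$
outside a negligible event.

Under $Q$, no emitter meets both $B$ and $C$. So the two sets collide at time $t$ with conditional probability $Q_t[B]Q_t[C]$.

To combine the cut blocks, we use negative association [13]. A union of independent families of indicators, each family having at most one nonzero member, is negatively associated. Consequently, nonnegative decreasing functions $f_i$ of disjoint sets of these indicators satisfy $\mathbb E\prod f_i\le\prod\mathbb Ef_i$. Given the past, this applies to the indicators of the symbols emitted at time $t$. The conditional probability that no cut block has an internal collision at time $t$ is therefore at most $e^{-g_t}$, where
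$$g_t=\sum_AQ_t[B_A]\,Q_t[A\setminus B_A].$$

Let $E$ be the event that no such collision occurs in the record. Iterating gives $\mathbb E_Q[\mathbf 1_Ee^{\sum_tg_t}]\le1$, and $\nu$ is supported on $E$. Writing $W$ for the sum in the lemma, we obtain from (8) that
$$\omega(P,Q)\le O(e^{-\lambda^2T})+e^{-(W-o(1))\lambda^2T}.$$
Now (5) gives $W\le\kappa'$. ∎

### C.6 Conclusion

Let $m$ be the number of cut blocks. We have $m\ge1$, because $\Pi'\ne\Pi$ and $|\Pi'|\ge|\Pi|$. At most $|\Pi|-m$ blocks of $\Pi'$ contain a block of $\Pi$, so Lemma 3 applies to at least $m$ blocks. In particular, the rates $v_A$ of the cut blocks sum to at least $m$. Every piece satisfies $\epsilon\le v_B/v_A\le1-\epsilon$.

If $m\ge2$, then $k\ge4$, and the sum in Lemma 4 is at least
$$\epsilon(1-\epsilon)\sum_Av_A^2\ge m\epsilon(1-\epsilon)\ge2\epsilon(1-\epsilon).$$

If $m=1$, Lemma 3 gives a piece with $v_B\ge1$. For this piece,
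$$v_B(v_A-v_B)\ge v_B^2\,\frac\epsilon{1-\epsilon}\ge\frac\epsilon{1-\epsilon}.$$

If $k=2$, Lemma 3 applies to both pieces, so this product is at least 1.

In every case Lemma 4 gives $\kappa\le\kappa'$, a contradiction. ∎

## Appendix D. Proof of Theorem 4

Put $\theta=3\lambda$ and $y=\theta^2T$. The hypotheses of (a) say that $y\to\infty$ and $y\le9L/200$.

### D.1 The gain from fitting a histogram

Take an i.i.d. sequence with law $f=\mathrm{Geo}(\beta)$. Let $N_x$ count the value $x$ among its first $N$ terms, and put $m_x=Nf(x)$. Replacing $f$ by the empirical law raises the log-likelihood by
$$G_N=\sum_xN_x\log(N_x/m_x).$$

**Lemma 5.** *Let $\beta\in\{\theta,2\theta\}$. With probability tending to 1, uniformly over $\theta T/2\le N\le2\theta T$,*
$$G_N=(1+o(1))\,\frac{\log y}{2\beta}.$$

*Proof.* We have $(1-\beta)^L\le L^{-3}$ and $\theta T=O(L^2)$. So, with probability tending to 1, none of the terms involved exceeds $L$. In that case
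$$G_N=\sum_{x\le L}\phi(N_x,m_x)+o(1),\qquad\phi(z,m)=z\log(z/m)-z+m\ge0 .$$

Let $Y$ be Poisson with mean $m$, and put $\psi(m)=\mathbb E\phi(Y,m)$. Chernoff's bound gives $P(\phi(Y,m)\ge u)\le2e^{-u}$ for all $m$. The central limit theorem and this uniform integrability give $\psi(m)\to1/2$ as $m\to\infty$. By Jensen's inequality,
$$\psi(m)=m\,\mathbb E\log\frac{Y+1}m\le m\log(1+1/m)\le\sqrt m .$$

The $m_x$ decrease geometrically, with ratio $1-\beta$, from $m_1=\Theta(y)$ to $m_L=o(1)$. For fixed $K$, the number of them above $K$ is $(1+o(1))\beta^{-1}\log y$. The others contribute $O(\sqrt K/\beta)$ to $\sum_x\psi(m_x)$. Letting $K$ grow slowly gives
$$\sum_{x\le L}\psi(m_x)=(1+o(1))\frac{\log y}{2\beta}.$$

If the $N_x$ were independent Poisson variables, Bernstein's inequality would place $\sum_{x\le L}\phi(N_x,m_x)$ within $L^{2/3}=o(1/\beta)$ of this mean, except with probability $2e^{-cL^{1/3}}$ for an absolute $c>0$. The actual counts are such variables conditioned on having total $N$, an event of probability at least $1/(e\sqrt N)$. A union bound over $N$ finishes the proof. ∎

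### D.2 Proof of (a)

Take the truncation of the Bernoulli emitter that emits each of $a$ and $b$ with probability $\theta$ per step. The Bernoulli emitter has a silence of $L$ steps in the window with probability $O((1+\theta T)L^{-3})=o(1)$. By $(*)$, the two laws are at total variation distance $o(1)$, so we may work with the Bernoulli emitter. With probability tending to 1, each symbol then occurs $(1+o(1))\theta T$ times.

The unpenalized score equals a minimized negative log-likelihood up to $O(1)$. The discrepancy arises because $N_i$ also counts the last pulse of a block. We first compare the two partitions at reference parameters, and then add the gains from fitting.

Let $\ell$ be the time from the first pulse to the last. For the true partition, uniform transitions and $\mathrm{Geo}(2\theta)$ sojourns give the likelihood $\theta^{n-1}(1-2\theta)^{\ell-n+1}$. For the split partition, $\mathrm{Geo}(\theta)$ sojourns give at least $\theta^{n-2}(1-\theta)^{2\ell-n+2}$. Since $1-2\theta\le(1-\theta)^2$, the log-likelihood advantage of the true partition is at most
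$$-n\log(1-\theta)=(2+o(1))\,y .$$

The true partition fits two histograms to $\mathrm{Geo}(2\theta)$ samples. By Lemma 5, it gains $(1+o(1))(\log y)/(2\theta)$ in total. Fitting its transition matrix gains $O(\log T)$ with probability tending to 1, by the binomial Chernoff bound and a union bound over sample sizes.

The split partition fits two histograms to $\mathrm{Geo}(\theta)$ samples, and gains $(1+o(1))(\log y)/\theta$. Therefore, with probability tending to 1,
$$\mathcal C_{\rm split}-\mathcal C_{\rm true}\le(2+o(1))\,y-\Big(\frac12-o(1)\Big)\frac{\log y}\theta+O((1+\gamma)\log T).$$
As $y\le9L/200$, we have $2y/\log y\le(0.27+o(1))/\theta$. The right side is thus negative for large $L$. ∎

### D.3 Proof of (b)

Take two emitters with one symbol each and first pulses at times 1 and 2. Let each sojourn be $L$ with probability $1-\zeta$, and $L-1$ with probability $\zeta>0$. As $\zeta\to0$, both trains have exact period $L$ throughout the window with probability tending to 1.

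On that event, transitions and sojourns are deterministic under either partition. A symbol $i$ contributes to the unpenalized score only if it is the last one of its block, and it then contributes $2(N_i-1)\log(N_i/(N_i-1))$. So merging the emitters does not increase the unpenalized score, and it lowers the penalty by $\gamma\log n>0$. ∎

## Appendix E. Proof of Proposition 4

At each step independently, emit a pulse with probability $1/2$. Label it $a$ at even times and $b$ at odd times. This process has two exact descriptions.

- It consists of two independent emitters, each with sojourn time $2\,\mathrm{Geo}(1/2)$.
- It is one emitter with sojourn time $\mathrm{Geo}(1/2)$, which repeats its symbol exactly when the sojourn is even. Its transition probabilities are $1/3$ and $2/3$.

In each description, replace every sojourn or first arrival time above $L$ by the largest odd integer not exceeding $L$, and keep the symbols. Both resulting models lie in the enlarged class and satisfy $(\mathcal K)$. Each record differs from the original with probability $O(T2^{-L/2})$. Hence $\mathrm{err}(T)\ge1/2-O(T2^{-L/2})$, which gives the lower bound.

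For the upper bound, report one emitter exactly when $a$ is silent for $L$ consecutive steps. This never happens with two emitters. With one emitter, consider any stretch of $2L$ steps. With conditional probability at least $\epsilon^L$, the $L$ pulses after its first pulse are all $b$, which produces such a silence within the stretch. A window of length $O(L\epsilon^{-L})$ therefore suffices. ∎
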